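# Nuclear Gradient Descent Regularizes Itself: Minimax Low-Rank Recovery Without Early Stopping

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask what the nuclear gradient method of Hsieh et al. computes when the data are noisy. In general it does not find a minimizer of the loss. We show that it descends a penalized loss, with a penalty level set by the spectrum of the noise. In matrix denoising, it converges to soft thresholding at the magnitude of the most negative eigenvalue of the data, up to errors from the step size and the initialization.**

**Our main result concerns a $p\times p$ positive semi-definite matrix of rank $r$, observed through $m\gtrsim r^2p$ noisy Gaussian measurements, up to logarithmic factors. Started from a small multiple of the identity with a constant step size, the method reaches the minimax squared error $O(\sigma^2rp/m)$ and keeps it at every later iteration. It uses no rank estimate, explicit penalty, validation set or stopping rule. The guarantee involves neither a condition number nor a minimum signal strength. For $m$ of order $p^2$, every minimizer of the same loss is worse by a factor of order at least $p/r$.**

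***Index Terms*—Non-Euclidean gradient descent, implicit regularization, matrix sensing, over-parameterization**

## I. Introduction

We consider smooth problems over the positive semi-definite (PSD) cone,

$$\min_{X\succeq0} f(X),\tag{I.1}$$

under the factorization $X=UU^\top$. Hsieh et al. [1] proposed several non-Euclidean methods for this setting. Their Algorithm 3 is

$$U_{t+1}=U_t-\eta\,[\nabla f(U_tU_t^\top)]^{\#}_*\,U_t,\tag{I.2}$$

where $[\cdot]^\#_*$ returns a best rank-one approximation. They introduce it to obtain a linear convergence rate.

The iteration selects its direction from $\nabla f(X)$ alone, before multiplying by $U$. It may therefore select a direction in which the factor cannot move. This matters for noisy data, where $\nabla f$ may vanish nowhere on the cone. *What does (I.2) compute in that case, and is it a good estimate?*

The mechanism behind our answer is as follows. Noise contributes gradient eigenvalues of both signs, and the two extreme ones have almost the same magnitude. A negative eigenvalue asks the method to enlarge $X$, which is how noise gets fitted. A positive eigenvalue asks it to shrink $X$, which achieves nothing along a direction where $X$ is already zero. Since only the largest request is served, the positive edge of the spectrum blocks all growth below it. The noise that cannot be fitted thus sets a threshold for the noise that can.

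We make this precise in three steps.

- In denoising, (I.2) converges to a soft-thresholded version of the data (Theorem 1).
- For every smooth $f$, each step decreases $f$ plus a trace-like penalty, at all penalty levels up to $\|\nabla f(X_t)\|$ (Theorem 2).
- In Gaussian matrix sensing with a full $p\times p$ factor, *all sufficiently late iterates attain the minimax error rate* (Theorem 3). Once $m\gg\sqrt r\,p^{3/2}$ and $r\ll p$, no method that drives the loss to its minimum can do so (Proposition 1).

**Related work:** The low-rank bias of Euclidean factored gradient descent from a small initialization was studied in [2]–[4]. For noisy data, the closest result is that of Ding et al. [5]. Let $\kappa$ be the condition number of the signal. With $m\gtrsim\kappa^4r^2p$ and a lower bound on the signal strength, they show that *some* iterate has squared error $O(\kappa^2\sigma^2rp/m)$, and they locate it with held-out data. The guarantees of [6], [7] hold at convergence, but their error grows with the width of the factor. Recent work [8] studies how the sensitivity of stationary points depends on the width, and adds guidance terms to reduce it. When the rank is known, $m\gtrsim\kappa^2rp$ measurements give error $O(\kappa^2\sigma^2rp/m)$ [9].

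Positivity alone regularizes designs that control the trace [10], [11]. Proposition 1 shows that it is not enough for the centered Gaussian design. Explicitly regularized convex estimators attain the minimax rate from $m\gtrsim rp$ measurements [12], and the square-root Lasso [13] is the standard way to avoid knowing $\sigma$. To our knowledge, Theorem 3 is the first minimax guarantee for an unpenalized, full-width factored descent method that holds at all late times, for every sample size above a threshold nearly linear in $p$.

Our proofs borrow three ideas. Trading loss for arc length is familiar from forward stagewise regression [14]. Matrix relative entropy is the usual potential for exponentiated gradient methods [15], [16]; we show that it also applies to (I.2). Gaussian comparison is used as in the analysis of the Lasso [17].

## II. Background

### A. Notations

We write $\mathbb S^p$ for the symmetric $p\times p$ matrices, with $\langle X,Z\rangle=\operatorname{Tr}XZ$. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. On vectors, $\|\cdot\|$ is the Euclidean norm. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order, and $Z_+$ is the positive part of $Z$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

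A function $f$ on $\mathbb S^p$ is *$L$-smooth* if $\|\nabla f(X)-\nabla f(X')\|\le L\|X-X'\|_*$. This implies

$$f(X+\Delta)\le f(X)+\langle\nabla f(X),\Delta\rangle+\tfrac L2\|\Delta\|_*^2.\tag{II.1}$$

### B. The Iteration

We always take a symmetric best rank-one approximation, so (I.2) reads as follows. Ties are broken arbitrarily unless stated otherwise.

> **Algorithm 1** Nuclear gradient descent [1, Algorithm 3]
>
> **Input:** $X_0=U_0U_0^\top$, step size $\eta>0$.
>
> **for** $t=0,1,\dots$ **do**
>
> &emsp; Set $M_t=-\nabla f(X_t)$.
>
> &emsp; Find a unit vector $v_t$ with $M_tv_t=\mu_tv_t$ and $|\mu_t|=\|M_t\|$.
>
> &emsp; Set $U_{t+1}=(I+\eta\mu_tv_tv_t^\top)U_t$ and $X_{t+1}=U_{t+1}U_{t+1}^\top$.
>
> **end for**

### C. Review of Gaussian Tools

A *GOE matrix* is a standard Gaussian vector in $\mathbb S^p$: its entries have variance $1$ on the diagonal and $1/2$ elsewhere. Given independent GOE matrices $A_1,\dots,A_m$, let $\mathcal A(X)_i=m^{-1/2}\langle A_i,X\rangle$. We use three published results.

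**Fact 1** (restricted isometry [12], in the form given in [9]). *If $\varepsilon=C\sqrt{p/m}\le1$ for a suitable $C$, then with probability at least $1-e^{-p}$, all $Z\in\mathbb S^p$ of rank at most two satisfy $\big|\|\mathcal AZ\|^2-\|Z\|_F^2\big|\le\varepsilon\|Z\|_F^2$.*

Polarizing with $uu^\top\pm vv^\top$ and summing over a spectral decomposition gives

$$\|\mathcal A^*\mathcal AZ-Z\|\le\varepsilon\|Z\|_*\qquad\text{for all }Z\in\mathbb S^p.\tag{II.2}$$

**Fact 2** (a weak form of rigidity [18]). *Define $\gamma_i$ by $\frac2\pi\int_{\gamma_i}^1\sqrt{1-x^2}\,dx=i/n$. For large $n$, with probability at least $1-n^{-20}$, an $n\times n$ GOE matrix $A$ satisfies $|\lambda_i(A)/\sqrt{2n}-\gamma_i|\le n^{-1/2}$ for all $i$.*

Note that $c(i/n)^{2/3}\le1-\gamma_i\le C(i/n)^{2/3}$.

**Fact 3** (Gordon's inequality, in the form given in [17]). *Let $x$ and $u$ range over compact subsets of Euclidean spaces, and let $\psi(x,u)$ be continuous. Let the matrix $G$ and the vectors $g,g'$ have independent standard normal entries. Then*

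$$\mathbb P\Big(\min_x\max_u\,[u^\top Gx+\psi]<0\Big)\le2\,\mathbb P\Big(\min_x\max_u\,\big[\|x\|\,g^\top u+\|u\|\,g'^\top x+\psi\big]<0\Big).$$

## III. The Penalty Hidden in Nuclear Gradient Descent

### A. Denoising

We begin with a case in which the limit can be identified.

**Theorem 1.** *Let $f(X)=\frac12\|X-Y\|_F^2$, where $\lambda:=-\lambda_p(Y)>0$. Run Algorithm 1 from $X_0=\alpha I$ with $0<\alpha\le\|Y\|$ and $\eta\le1/(8\|Y\|)$, breaking ties within a fixed eigenbasis of $Y$. Then $X_t$ converges, and*

$$(Y-\lambda I)_+\ \preceq\ \lim_t X_t\ \preceq\ (1+\eta\lambda)^2(Y-\lambda I)_++\alpha I.$$

*Proof.* See Appendix A. □

The minimizer of $f$ over the cone is $Y_+$. If $Y$ is a low-rank PSD matrix plus GOE noise, $Y_+$ retains about half of the noise eigenvalues. The threshold $\lambda$, on the other hand, is close to the spectral norm of the noise. The iteration finds it without being told to threshold.

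### B. General Smooth Objectives

In general the iterates do not commute. The following inequality replaces the explicit formula. Define

$$P(X)=\operatorname{Tr}X-2L\eta\|X\|_F^2 .$$

**Theorem 2.** *Let $f$ be $L$-smooth. Consider a step of Algorithm 1 with $\eta|\mu_t|\le1$ and $8L\eta\|X_t\|\le1$. Then*

$$f(X_t)-f(X_{t+1})\ge\tfrac7{16}\,\eta\mu_t^2\,v_t^\top X_tv_t,\tag{III.1}$$

$$f(X_t)-f(X_{t+1})\ge\|\nabla f(X_t)\|\,\big(P(X_{t+1})-P(X_t)\big).\tag{III.2}$$

*In particular, the step does not increase $f+\lambda P$ for any $\lambda\in[0,\|\nabla f(X_t)\|]$.*

*Proof.* See Appendix A. □

The quadratic term in $P$ absorbs the discretization error, so the coefficient in (III.2) is exactly $\|\nabla f(X_t)\|$. We will need this exactness, because a threshold lying a fixed fraction below the noise edge lets a fixed fraction of the noise eigenvalues through.

**Remark 1.** The convergence statement in [1, Theorem 2] needs a further hypothesis when the gradient does not vanish at the minimizer. Take $f(X)=\frac12\|X-\operatorname{diag}(1,-1)\|_F^2$ and $U_0=(1-\epsilon,0)^\top$. For small $\epsilon>0$ the stated assumptions hold. However, $v_0=(0,1)^\top$, so the iterates never move. The next section shows that this kind of stalling is statistically useful.

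## IV. Minimax Recovery at All Late Iterations

### A. Guarantee for Noisy Matrix Sensing

Let $X^\natural\succeq0$ have rank at most $r$, and let $\mathcal A$ be the Gaussian map of Section II-C. Set

$$y=\mathcal AX^\natural+\xi,\qquad f(X)=\tfrac12\|y-\mathcal AX\|^2.\tag{IV.1}$$

The noise $\xi\ne0$ is any fixed vector; independent random noise is covered by conditioning. Write

$$\sigma=\|\xi\|,\qquad W=\mathcal A^*\xi,\qquad\nu=\sigma\sqrt{2p/m}.$$

Thus $\sigma$ is the root mean square of the errors in the measurements $\langle A_i,X^\natural\rangle$, and $\nu$ is the spectral edge of $W$. For Gaussian errors, the minimax squared error over rank-$r$ matrices is of order $\sigma^2rp/m$ [12].

**Theorem 3.** *There are absolute constants $C_\star$ and $C$ with the following property. Let $1\le r\le p/C_\star$ and $B\ge\max\{\|X^\natural\|_F,\sigma\}$. Suppose that*

$$\Lambda\ge C_\star\log\frac{mB}{\sigma},\qquad m\ge C_\star r^2p\Lambda^2,\qquad0<\eta\le\frac1{C_\star B\Lambda}.$$

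*Run Algorithm 1 on (IV.1) from $X_0=Be^{-\Lambda}I$. With probability at least $1-p^{-10}$,*

$$\|X_t-X^\natural\|_F^2\le C\,\frac{\sigma^2rp}{m}\qquad\text{for every }t\ge\frac{r\Lambda}{\eta\nu},\tag{IV.2}$$

*and*

$$\|y-\mathcal AX_t\|\ge\sigma\Big(1-C\,\frac{r^{5/7}p^{9/7}}{m}\Big)\qquad\text{for every }t\ge0.\tag{IV.3}$$

*Proof.* See Appendices B and C. □

**Remark 2.** The good event does not depend on $B$, $\Lambda$ or $\eta$, so these may be chosen from the data. For example, $B=2\|y\|$ is admissible with high probability. The noise level enters the choice of parameters only through a logarithm.

The proof has two parts. Appendix B shows that the iterates reach the noise level, using only (II.2) and a bound on $\|W\|$. Appendix C shows that they never leave it. There we prove, uniformly over the relevant matrices $X$, that $\|\nabla f(X)\|$ cannot fall much below $\sqrt{2p/m}\,\|y-\mathcal AX\|$. Theorem 2 then controls a square-root Lasso objective along the whole trajectory.

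### B. Comparison with Minimizers of the Loss

By (IV.3), the method leaves almost all of the noise unfitted when $m\gg r^{5/7}p^{9/7}$. The next result quantifies the cost of fitting it. Let $f^\star=\inf_{X\succeq0}f(X)$.

**Proposition 1.** *Under the assumptions of Theorem 3, with probability at least $1-p^{-10}$, every $X\succeq0$ with $f(X)-f^\star\le\frac12\big(f(X^\natural)-f^\star\big)$ satisfies*

$$\|X-X^\natural\|_F^2\ge c\,\sigma^2\min\Big\{\frac m{p^2},\frac{p^2}m\Big\}.$$

*Proof.* See Appendix D. □

For instance, let $m\asymp p^2$, with $r$ fixed and $B/\sigma$ polynomially bounded. Any method that solves (I.1) ends with squared error $\Omega(\sigma^2)$. Algorithm 1, run on the same loss for arbitrarily long, has squared error $O(\sigma^2/p)$.

## V. Conclusion

Applying the nuclear #-operator before multiplying by the factor changes what factored descent computes. The resulting method carries an implicit trace penalty, tuned by the part of the noise that positivity prevents it from fitting. In Gaussian sensing this gives the minimax rate with no stopping rule.

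Theorem 3 has some limitations. It uses a full-width initialization and a Gaussian design, its sample size is quadratic in $r$, and its iteration bound is polynomial in $B/\nu$. It bounds all late iterates but does not assert that they converge.

## Appendix A. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The iterates are diagonal in the chosen basis. When the coordinate of an eigenvalue $y$ of $Y$ is selected, its value $x$ becomes $\varphi(x)=x(1+\theta)^2$, where $\theta=\eta(y-x)$. For $0<x\le\|Y\|$ we have $|\theta|\le1/4$ and

$$\varphi(x)-x=\eta x(2+\theta)(y-x),\qquad0<\eta x(2+\theta)<1.$$

So each coordinate stays positive and moves monotonically toward $y$ without crossing it. Hence $X_t$ has a limit $X_\infty$, and a coordinate selected infinitely often tends to $y_+$.

Some coordinate is selected infinitely often, and at those times $\|Y-X_t\|\to|y-y_+|\le\lambda$. Thus $\|Y-X_\infty\|\le\lambda$, which gives the lower bound.

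The coordinate of the eigenvalue $-\lambda$ stays positive, so $|\mu_t|>\lambda$ for all $t$. A coordinate can therefore increase only from a value $x<y-\lambda$. On $[0,y]$ we have $\varphi'=(1+\theta)(1+\theta-2\eta x)>0$, so the new value is at most $\varphi(y-\lambda)=(1+\eta\lambda)^2(y-\lambda)$. A coordinate that never increases stays at most $\alpha$. □

*Proof of Theorem 2.* Drop the index $t$, and put $\theta=\eta\mu$ and $q=v^\top Xv$. The increment is

$$\Delta=\theta(vv^\top X+Xvv^\top)+\theta^2q\,vv^\top.$$

It satisfies $\operatorname{Tr}\Delta=\theta(2+\theta)q$, $\langle M,\Delta\rangle=\mu\operatorname{Tr}\Delta$ and $\|\Delta\|_*\le3|\theta|\|Xv\|$. By (II.1),

$$f(X)-f(X+\Delta)\ge\mu\operatorname{Tr}\Delta-\tfrac92L\theta^2\|Xv\|^2.\tag{A.1}$$

Since $\mu\operatorname{Tr}\Delta\ge\eta\mu^2q$ and $\|Xv\|^2\le\|X\|q$, this gives (III.1).

Next, $\|X+\Delta\|_F^2-\|X\|_F^2\ge2\langle X,\Delta\rangle\ge4\theta\|Xv\|^2$, so

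$$P(X+\Delta)-P(X)\le\operatorname{Tr}\Delta-8L\eta\theta\|Xv\|^2.$$

If $\mu\ge0$, multiply by $\mu$ and compare with (A.1) to get (III.2). If $\mu<0$, the right side is at most $-|\theta|q+8L\eta|\theta|\|X\|q\le0$, and (III.2) follows from (III.1). □

## Appendix B. Reaching the Noise Level

Write $E_t=X_t-X^\natural$ and $\alpha=Be^{-\Lambda}$. This appendix is deterministic.

**Proposition 2.** *Assume (II.2), $\|W\|\le2\nu$, $p\ge2$ and $B\ge\max\{\|X^\natural\|_F,\sqrt r\,\nu\}$. Suppose that, for a sufficiently large absolute constant $C'$,*

$$\Lambda\ge C'\log(pB/\nu),\qquad\varepsilon\le\frac1{C'r\Lambda},\qquad\eta\le\frac1{C'B\Lambda}.$$

*Then there is $t_0\le r\Lambda/(\eta\nu)$ such that $f(X_t)$ is nonincreasing up to $t_0$, and*

$$\|E_{t_0}\|\le C\nu,\qquad\|E_{t_0}\|_*\le Cr\nu.$$

The first lemma describes how one step changes the matrix logarithm. Part (a) uses the fact that $v_t$ is an extreme eigenvector.

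**Lemma 1.** *Let $X\succeq0$, let $v$ be a unit vector, and set $X(s)=e^{svv^\top}Xe^{svv^\top}$. Suppose that $0<\beta\le\bar B$ and $\|X\|,\|X(\vartheta)\|\le\bar B$. Put*

$$\Delta X=X(\vartheta)-X,\qquad\Delta H=\log(X(\vartheta)+\beta I)-\log(X+\beta I),$$

*and let $w=|\operatorname{Tr}\Delta H|$ and $\ell=2+\log(\bar B/\beta)$.*

*(a) If $M\in\mathbb S^p$, $Mv=\mu v$, $|\mu|=\|M\|$ and $\mu\vartheta>0$, then $\langle M,\Delta H\rangle\ge|\mu|w$.*

*(b) We have $\|\Delta H\|_*\le2\ell|\vartheta|$ and $\langle\Delta X,\Delta H\rangle\le3\ell\bar B|\vartheta|w$.*

*Proof.* The eigenvalues of $X(s)$ are those of $X^{1/2}e^{2svv^\top}X^{1/2}$, so each is nondecreasing in $s$. In particular, $\|X(s)\|\le\bar B$ between $0$ and $\vartheta$.

Suppress $s$, and let $H=\log(X+\beta I)$ and $G_u=(X+uI)^{-1}$. Then

$$\dot X=vv^\top X+Xvv^\top,\qquad\dot H=\int_\beta^\infty G_u\dot XG_u\,du,\qquad\operatorname{Tr}\dot H=2\omega,$$

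where $\omega=v^\top XG_\beta v\in[0,1]$. So $\operatorname{Tr}\Delta H$ has the sign of $\vartheta$, and $w=2\int\omega$, the integral being over the interval between $0$ and $\vartheta$.

(a) For $x\perp v$, the identity $XG_u=I-uG_u$ gives

$$x^\top G_u\dot XG_ux=-2u\,(x^\top G_uv)^2\le0.$$

Hence the compression of $\operatorname{sign}(\vartheta)\Delta H$ to $v^\perp$ is negative semi-definite. The matrix $\operatorname{sign}(\mu)(\mu I-M)$ is PSD and annihilates $v$. Therefore $\langle\mu I-M,\Delta H\rangle\le0$, which is (a).

(b) For $u\ge\beta$ we have $\|G_uv\|\le1/u$ and

$$\|XG_uv\|^2\le\|XG_u\|\,v^\top XG_uv\le\min\{1,\bar B/u\}\,\omega.$$

Integrating in $u$ gives $\|\dot H\|_*\le2\ell\sqrt\omega$, and the first bound follows. Also $\|Xv\|^2\le\bar B(\bar B+\beta)\omega$, so $\|\dot X\|\le2\sqrt2\,\bar B\sqrt\omega$. By Cauchy–Schwarz,

$$\langle\Delta X,\Delta H\rangle\le4\sqrt2\,\ell\bar B\Big(\int\sqrt\omega\Big)^2\le2\sqrt2\,\ell\bar B|\vartheta|w.\qquad\square$$

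For positive definite $A,A'$, let $S(A,A')=\operatorname{Tr}(A\log A-A\log A'-A+A')$. Let $(a_i,u_i)$ and $(b_l,u'_l)$ be their eigenpairs. Expanding in these bases gives the Nussbaum–Szkoła form

$$S(A,A')=\sum_{i,l}\pi_{il}\operatorname{kl}(a_i,b_l)\ge0,$$

where $\pi_{il}=(u_i^\top u'_l)^2$ and $\operatorname{kl}(a,b)=a\log(a/b)-a+b$.

**Lemma 2.** *Let $X\succeq0$, $E=X-X^\natural$, $a_i=\lambda_i(X^\natural)+\beta$ and $\ell\ge\max\{1,\log(a_1/\beta)\}$. Then*

$$S(X^\natural+\beta I,X+\beta I)\le4\ell\sum_{i\le r}\min\{a_i,\|E\|^2/a_i\}+\|E\|_*.$$

*Proof.* Put $E_{ii}=u_i^\top Eu_i$. For each $i$,

$$\sum_l\pi_{il}=1,\qquad\sum_l\pi_{il}(b_l-a_i)=E_{ii},\qquad\sum_l\pi_{il}(b_l-a_i)^2=\|Eu_i\|^2.$$

For $i>r$ we have $a_i=\beta\le b_l$, so $\operatorname{kl}(a_i,b_l)\le b_l-a_i$, and row $i$ contributes at most $E_{ii}$.

For $i\le r$ we have $\operatorname{kl}(a_i,b_l)\le\ell a_i+b_l-a_i$, so the row contributes at most $\ell a_i+E_{ii}$. We also have $\operatorname{kl}(a_i,b_l)\le4\ell(b_l-a_i)^2/a_i$. To see this, use $\operatorname{kl}\le(b_l-a_i)^2/b_l$ when $b_l\ge a_i/2$, and $\operatorname{kl}\le\ell a_i$ otherwise. So the row also contributes at most $4\ell\|E\|^2/a_i$. Finally, $\sum_i|E_{ii}|\le\|E\|_*$. □

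*Proof of Proposition 2.* Let $k=Kr$, where the absolute integer $K\ge64$ is fixed in Step 5. The constants $C,c$ in this proof do not depend on $K$, and $C'$ is chosen after $K$. By (II.2), $f$ is $2$-smooth. Put

$$\vartheta_t=\log(1+\eta\mu_t),\qquad\tau_t=\sum_{u<t}|\vartheta_u|.$$

Let $t_0$ be the first time at which $|\mu_t|\le K\nu$ or $\tau_t\ge k\Lambda/4-1$. We will show that the second alternative does not occur.

*Step 1: Bounds up to $t_0$.* Let $t\le t_0$. Assume inductively that all earlier steps satisfy $\eta|\mu_u|\le1/2$ and the hypotheses of Theorem 2. Then $\eta|\mu_u|/2\le|\vartheta_u|\le2\eta|\mu_u|$ for $u<t$, and $\tau_t\le k\Lambda/4$.

Each step moves all eigenvalues of $X_u$ in the same direction, and changes $\log\det X_u$ by $2\vartheta_u$. Hence

$$\sum_i\big|\log(\lambda_i(X_t)/\alpha)\big|\le2\tau_t.\tag{B.1}$$

So at most $k$ eigenvalues of $X_t$ exceed $\alpha e^{\Lambda/2}$, and $\alpha e^{\Lambda/2}\le\nu/p$. Now $E_t\preceq X_t$, and $E_t$ has at most $r$ negative eigenvalues. Writing $F_t=\|E_t\|_F$, we obtain

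$$\|E_t\|_*\le\min\{\sqrt{2k}\,F_t,\ 2k\|E_t\|\}+\nu.\tag{B.2}$$

We have $f(X_t)-f(X^\natural)=\frac12\|\mathcal AE_t\|^2-\langle W,E_t\rangle$. Since $2k\varepsilon\le1/8$, (II.2) and (B.2) give

$$\big|f(X_t)-f(X^\natural)-\tfrac12F_t^2\big|\le\tfrac14F_t^2+20k\nu^2.\tag{B.3}$$

As $f$ has not increased,

$$F_t^2\le3F_u^2+160k\nu^2\qquad(u\le t).\tag{B.4}$$

Next, $M_t=W-E_t-N_t$ with $N_t=\mathcal A^*\mathcal AE_t-E_t$. By (II.2) and (B.2),

$$\|N_t\|\le\tfrac18\|E_t\|+\nu,\qquad\big||\mu_t|-\|E_t\|\big|\le\tfrac18\|E_t\|+3\nu,\qquad\|E_t\|\le2\max\{|\mu_t|,K\nu\}.\tag{B.5}$$

Since $F_0\le2B$, (B.4) and (B.5) give $\|X_t\|\le\bar B:=15\sqrt KB$ and $|\mu_t|\le C\sqrt KB$. For large $C'$, this closes the induction. Every step before $t_0$ has $|\vartheta_t|\ge\eta K\nu/2$, so $t_0$ is finite. Write $\tau=\tau_{t_0}$.

*Step 2: Phases.* Let $e_j=2^jK\nu$ and $J=\lceil\log_2(5B/\nu)\rceil$. For $1\le j\le J$, let $t_j$ be the first time $t\le t_0$ with $|\mu_t|\le e_j$, or $t_0$ if there is none. Since $|\mu_0|\le5B$, we have $0=t_J\le\dots\le t_1\le t_0$.

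Consider only the nonempty phases $I_j=[t_j,t_{j-1})$. On $I_j$ we have $|\mu_t|>e_j/2$. At its start, $\|E_{t_j}\|\le2e_j$ and $\|E_{t_j}\|_*\le5ke_j$, so $F_{t_j}^2\le10ke_j^2$. By (B.2)–(B.4),

$$\|E_t\|_*\le Cke_j,\qquad|f(X_t)-f(X^\natural)|\le Cke_j^2\qquad(t_j\le t\le t_{j-1}).\tag{B.6}$$

*Step 3: Shrinking steps.* Suppose that $t\in I_j$ and $\mu_t<0$. From $\mu_t=v_t^\top(W+X^\natural-X_t-N_t)v_t$ and (B.5),

$$v_t^\top X_tv_t\ge\tfrac34|\mu_t|-3\nu\ge\tfrac12|\mu_t|.$$

By (III.1), this step lowers $f$ by at least $c|\vartheta_t|e_j^2$. By (B.6), such steps contribute at most $Ck$ to $\tau$ in each phase. Their total contribution $\tau^-$ is therefore at most $CkJ$.

Now put $\beta=\alpha/p$, $H_t=\log(X_t+\beta I)$ and $w_t=|\operatorname{Tr}(H_{t+1}-H_t)|$. Then

$$2(\tau-2\tau^-)=\log\det X_{t_0}-p\log\alpha\le\operatorname{Tr}(H_{t_0}-H_0)+1,$$

so

$$\tau\le\tfrac12\sum_{t<t_0}w_t+CkJ.\tag{B.7}$$

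*Step 4: Decrease of the entropy.* Let $S_t=S(X^\natural+\beta I,X_t+\beta I)$, and let $\Delta X_t,\Delta H_t$ denote forward differences. Nonnegativity of $S(X_{t+1}+\beta I,X_t+\beta I)$ says that $\operatorname{Tr}\Delta X_t\le\langle X_{t+1}+\beta I,\Delta H_t\rangle$. Hence

$$S_{t+1}-S_t\le\langle X_{t+1}-X^\natural,\Delta H_t\rangle=\langle\Delta X_t-M_t+W-N_t,\ \Delta H_t\rangle.$$

Apply Lemma 1. For large $C'$ we have $\ell\le2\Lambda$ and $3\ell\bar B|\vartheta_t|\le|\mu_t|/2$. Using also $\|N_t\|\le C\varepsilon ke_j$ from (B.6), we get for $t\in I_j$

$$S_{t+1}-S_t\le-\tfrac14e_jw_t+\langle W,\Delta H_t\rangle+C\varepsilon k\Lambda e_j|\vartheta_t|.$$

The noise terms telescope over $I_j$. By (B.1), $\|H_t-H_0\|_*\le2\tau$ for $t\le t_0$, so their sum is at most $8\nu\tau$. Sum over $I_j$, use $S_{t_{j-1}}\ge0$, divide by $e_j/4$, and sum over $j$:

$$\sum_{t<t_0}w_t\le4\sum_j\frac{S_{t_j}}{e_j}+\Big(\frac{32}K+C\varepsilon k\Lambda\Big)\tau\le4\sum_j\frac{S_{t_j}}{e_j}+\tau.\tag{B.8}$$

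*Step 5: Conclusion.* For every $a>0$ we have $\sum_j\min\{a/e_j,e_j/a\}\le4$. Lemma 2 and the bounds at the start of each phase therefore give

$$\sum_jS_{t_j}/e_j\le Cr\Lambda+5kJ.$$

Together with (B.7) and (B.8), this yields $\tau\le C_0(r\Lambda+kJ)$, where $C_0$ does not depend on $K$.

Fix $K\ge32C_0$, and take $C'$ large enough that $\Lambda\ge32C_0J$. Then $\tau\le k\Lambda/16<k\Lambda/4-1$. Hence $|\mu_{t_0}|\le K\nu$, and (B.5) and (B.2) give $\|E_{t_0}\|\le2K\nu$ and $\|E_{t_0}\|_*\le5K^2r\nu$. Finally, $t_0\le2\tau/(\eta K\nu)\le r\Lambda/(\eta\nu)$. □

## Appendix C. Staying at the Noise Level

By rescaling, assume $\sigma=1$. Put

$$\rho=\sqrt r\,\nu,\qquad\delta=(r/p)^{2/7},\qquad h=\lceil r/\delta^2\rceil=\lceil p\delta^{3/2}\rceil.$$

Our target is $\|E_t\|_F\le C\rho$. Increasing $C_\star$ makes $\rho$ and $\delta$ as small, and $p$ as large, as we need. Note that $h^{-1/2}\le\nu\delta/\rho$.

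Fix a subspace $V\subseteq\ker X^\natural$ of dimension $n=p-r$, and let $Z_V$ denote the compression of $Z$ to $V$. For $X\succeq0$ write

$$E=X-X^\natural,\qquad F=\|E\|_F,\qquad T=\operatorname{Tr}X_V,\qquad R=\|y-\mathcal AX\|.$$

### 1) The spectral edge

Call $\Gamma\in\mathbb S^p$ *regular* if $\|\Gamma\|\le2\nu$ and $|\lambda_i(\Gamma_V)/\nu-\gamma_i|\le\delta$ for all $i\le n$. Call a pair $(\Gamma,\Gamma')$ regular if $\cos\phi\,\Gamma+\sin\phi\,\Gamma'$ is regular for every $\phi$.

Two independent copies of $m^{-1/2}A_1$ form a regular pair with probability at least $1-p^{-15}$. Indeed, apply Fact 2 in dimensions $p$ and $n$ at $4p$ equally spaced angles, and use Weyl's inequality between them. The error relative to $\nu$ is at most $n^{-1/2}+r/p+4/p\le\delta$.

There are absolute constants $C_1,C_2\ge1$ such that every regular $\Gamma$ satisfies

$$\lambda_h(\Gamma_V)\ge\nu(1-C_1\delta),\tag{C.1}$$

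$$\langle\Gamma,E\rangle\le\nu(1-3C_1\delta)T+C_2\rho F\qquad\text{for all }X\succeq0.\tag{C.2}$$

The first follows from $1-\gamma_h\le C\delta$. For the second, $E-X_V$ has rank at most $2r$, so it contributes at most $2\nu\sqrt{2r}\,F$. At most $Cp\delta^{3/2}$ eigenvalues of $\Gamma_V$ exceed $\nu(1-3C_1\delta)$, each by at most $C\nu\delta$. The excess thus has Frobenius norm at most $C\nu\sqrt{p\delta^{7/2}}=C\rho$. Since $X_V\succeq0$ and $\|X_V\|_F\le F$, (C.2) follows.

### 2) Uniform estimates

Define

$$Q=\nu T+C_2\rho F,\qquad s=R+Q-1.$$

**Lemma 3.** *With probability at least $1-p^{-12}$, the matrix $W$ is regular, and every $X\succeq0$ satisfies $R\ge1-Q$ (that is, $s\ge0$) and*

$$R+\nu(1-3C_1\delta)T+C_2\rho F\ge\sqrt{1+F^2/4},\tag{C.3}$$

$$\|\nabla f(X)\|/\nu\ge(1-C_1\delta)R-3(\delta/\rho)\sqrt{R\min\{s,R\}},\tag{C.4}$$

$$\|\nabla f(X)\|/\nu\ge(1-C_1\delta)(R-s)-3(\delta/\rho)\sqrt{Qs}.\tag{C.5}$$

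*Proof.* By rotation invariance, take $\xi$ to be the first coordinate vector. Then $\mathcal AZ=(\langle W,Z\rangle,\mathcal BZ)$, where $\mathcal B$ consists of the other $m-1$ measurements and is independent of $W$. The residual $y-\mathcal AX$ equals $(a,-\mathcal BE)$, with $a=1-\langle W,E\rangle$. When $W$ is regular, (C.2) gives

$$R\ge a\ge1-Q=R-s,\qquad\|\mathcal BE\|^2=R^2-a^2\le2R\min\{s,R\}.\tag{C.6}$$

Let $W'$ be an independent copy of $W$, and let $g\sim N(0,I_{m-1}/m)$ be independent of both. With probability at least $1-2p^{-15}$, the pair $(W,W')$ is regular and $\frac12\le\|g\|\le2$. We apply Fact 3 twice, conditionally on $W$. Each time it suffices to check that the auxiliary min–max is nonnegative on this event.

*Proof of (C.3).* We have

$$R\ge\max_{\|u\|\le1}\Big[\langle u,\mathcal BE\rangle+a\sqrt{1-\|u\|^2}\Big].$$

Minimize over $X$ in a compact part of the cone, placing the remaining terms of (C.3) in $\psi$. Fact 3 replaces $\langle u,\mathcal BE\rangle$ by $F\langle g,u\rangle+\|u\|\langle W',E\rangle$. Choose $u=\sin\phi\,g/\|g\|$ with $\phi=\arctan(F/2)$. The bracket is then at least

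$$\sqrt{1+F^2/4}-\langle\cos\phi\,W-\sin\phi\,W',E\rangle.$$

By (C.2), the auxiliary value is nonnegative. The failure probability does not depend on the compact set, so we may let that set increase to the whole cone.

*Proof of (C.4).* Let $\mathcal Z$ be the set of matrices $\Pi/h$, where $\Pi$ is the orthogonal projection onto an $h$-dimensional subspace of $V$. These have nuclear norm $1$ and Frobenius norm $h^{-1/2}$. For a unit vector $z=(z_1,z')$ with $z_1=\sqrt{1-\|z'\|^2}$,

$$\|\mathcal A^*z\|\ge\max_{Z\in\mathcal Z}\big[z_1\langle W,Z\rangle+\langle z',\mathcal BZ\rangle\big].$$

Minimize over $\|z'\|\le1$ after adding $2h^{-1/2}\|z'\|-\nu(1-C_1\delta)$. Fact 3 replaces the bracket by

$$\big\langle z_1W+\|z'\|W',Z\big\rangle+h^{-1/2}\langle g,z'\rangle.$$

By (C.1), the auxiliary value is nonnegative. By homogeneity and symmetry, every $z\in\mathbb R^m$ then satisfies

$$\|\mathcal A^*z\|\ge\nu(1-C_1\delta)\|z\|-2h^{-1/2}\|z'\|.$$

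Apply this to the residual and use (C.6).

*Proof of (C.5).* We may assume $R>s$, so $a>0$. Let $Z\in\mathcal Z$ correspond to the $h$ smallest eigenvalues of $W_V$. Applying (C.1) to $-W$,

$$\|\nabla f(X)\|\ge\langle\nabla f(X),Z\rangle\ge a\nu(1-C_1\delta)+\langle E,\mathcal B^*\mathcal BZ\rangle.\tag{C.7}$$

The matrix $\hat Z=\sqrt hZ$ has unit Frobenius norm and depends only on $W$. Put $\chi=\|\mathcal B\hat Z\|$. Conditioning on $W$ and $\mathcal B\hat Z$, we can write

$$\mathcal B^*\mathcal B\hat Z=\chi^2\hat Z+\chi\big(W''-\langle W'',\hat Z\rangle\hat Z\big),$$

where $W''$, defined on an enlarged probability space, is a copy of $W$ independent of $W$.

With probability at least $1-2p^{-15}$, the pair $(W,W'')$ is regular and $\langle W'',\hat Z\rangle\le\frac12\le\chi\le2$. Since $\langle E,\hat Z\rangle=\langle X,\hat Z\rangle\ge0$, the last term of (C.7) is then at least $-2h^{-1/2}|\langle W'',E\rangle|$.

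Applying (C.2) at every angle gives $(1-a)^2+\langle W'',E\rangle^2\le Q^2$. Hence

$$\langle W'',E\rangle^2\le2Q(Q-1+a)\le2Qs.$$

Substituting this and $a\ge R-s$ into (C.7) proves (C.5). A union bound finishes the proof. □

### 3) Proof of Theorem 3

Work on the events of Fact 1 and Lemma 3. For large $C_\star$, Proposition 2 applies and provides a time $t_0$. Take $L=2$ in the definition of $P$, and for $\nu(1-2C_1\delta)\le\lambda\le\nu$ define

$$\Psi_\lambda(X)=R+\lambda\big(P(X)-P(X^\natural)\big)-1.$$

*The function $\Psi_\lambda$ controls the error.* Suppose that $\|X\|_F\le8B$. We have $P(X)-P(X^\natural)=\operatorname{Tr}E-4\eta\langle X+X^\natural,E\rangle$ and $|\operatorname{Tr}E-T|\le\sqrt rF$. Since $36\eta B\le1$,

$$|P(X)-P(X^\natural)-T|\le2\sqrt r\,F.\tag{C.8}$$

By (C.3),

$$\Psi_\lambda\ge\tfrac1{10}\min\{F,F^2\}-(C_2+2)\rho F+C_1\delta\nu T.$$

For small $\rho$, this gives $\rho F+\delta\nu T\le\Psi_\lambda+C\rho^2$. By (C.8), we also have $s\le\Psi_\lambda+2C_1\delta\nu T+(C_2+2)\rho F$. Therefore

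$$\rho F+\delta Q+s\le C\big(\max\{\Psi_\lambda,0\}+\rho^2\big).\tag{C.9}$$

*The starting point.* At time $t_0$, Proposition 2 and (II.2) give $F\le C\rho$, $\nu T\le C\rho^2$ and $R\le1+C\rho^2\le2$. Thus $\|X_{t_0}\|_F\le2B$ and $\Psi_\lambda(X_{t_0})\le C_3\rho^2$ for an absolute constant $C_3\ge1$.

*One step.* Suppose that $F_t\le1$ and $R_t\le2$. Then $\|X_t\|_F\le2B$. Also $\|\nabla f(X_t)\|\le\sqrt2R_t$, because $\|\mathcal A(vv^\top)\|^2\le2$ for unit $v$. So Theorem 2 applies. It gives $R_{t+1}\le R_t$ and

$$\|\nabla f(X_t)\|\big(P(X_{t+1})-P(X_t)\big)\le R_t(R_t-R_{t+1}).\tag{C.10}$$

Moreover, $\|X_{t+1}\|_F\le4\|X_t\|_F\le8B$, so (C.9) is available at time $t+1$.

We now show by induction that $\Psi_\lambda(X_t)\le C\rho^2$ for all $t\ge t_0$, with a suitable $\lambda$. By (C.9), the induction hypothesis gives $F_t\le C\rho\le1$, so the preceding paragraph applies at each stage. There are two cases, separated by a small absolute constant $c_0$.

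*Case 1: $\rho^2\le c_0\delta$.* Take $\lambda=\nu(1-2C_1\delta)$, and suppose that $\Psi_\lambda(X_t)\le C_3\rho^2$. By (C.9),

$$s_t\le C\rho^2\le Cc_0\delta,\qquad Q_t\le C\rho^2/\delta\le Cc_0.$$

For small $c_0$ we get $R_t\ge1-Q_t\ge\frac12$, and (C.5) yields

$$\|\nabla f(X_t)\|\ge\nu R_t\big(1-C_1\delta-C\sqrt{c_0}\,\delta\big)\ge\lambda R_t.$$

By (C.10), $\lambda\big(P(X_{t+1})-P(X_t)\big)\le R_t-R_{t+1}$. Hence $\Psi_\lambda(X_{t+1})\le\Psi_\lambda(X_t)$, and the induction continues. This fixes $c_0$.

*Case 2: $\rho^2>c_0\delta$.* Take $\lambda=\nu$. Suppose that $\Psi_\nu(X_u)\le\Theta\rho^2$ for $t_0\le u\le t$, where the absolute constant $\Theta\ge C_3$ is chosen below. If some $R_u$ vanishes, the iterates are constant from then on, so assume that none does.

By (C.9), $s_u\le C\Theta\rho^2$. By (C.4), $\|\nabla f(X_u)\|\ge\nu R_u(1-d_u)$, where

$$d_u=C_1\delta+3(\delta/\rho)\min\{1,\sqrt{s_u/R_u}\}.$$

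Since $\delta<\rho^2/c_0$, we have both

$$d_u\le C\rho\le\tfrac12\qquad\text{and}\qquad d_u\le C\rho^2\big(1+\sqrt{\Theta/R_u}\big).$$

By (C.10),

$$\Psi_\nu(X_{u+1})-\Psi_\nu(X_u)\le2d_u(R_u-R_{u+1}).$$

Sum over $u$, using $R_{t_0}\le2$ and $(R_u-R_{u+1})/\sqrt{R_u}\le2(\sqrt{R_u}-\sqrt{R_{u+1}})$. This gives

$$\Psi_\nu(X_{t+1})\le\big(C_3+C+C\sqrt\Theta\big)\rho^2,$$

with $C$ independent of $\Theta$. For large $\Theta$, the right side is at most $\Theta\rho^2$, and the induction continues. The constant $C_\star$ is chosen last.

In both cases, (C.9) gives $F_t\le C\rho$ and $Q_t\le C\rho^2/\delta$ for all $t\ge t_0$. The first bound is (IV.2). The second gives

$$R_t\ge1-Q_t\ge1-C\,r^{5/7}p^{9/7}/m.$$

Since $R_t$ is nonincreasing from $t=0$, this proves (IV.3). □

## Appendix D. Proof of Proposition 1

Keep the notation of Appendix C, and put $\omega=\|W_+\|_F$. If $W$ is regular, eigenvalue interlacing gives

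$$c\nu\sqrt p\le\omega\le\|W\|_F\le2\nu\sqrt p.$$

Since $\mathcal B$ is independent of $W$, we have $\|\mathcal AW_+\|^2\le\omega^4+4\omega^2$ with probability at least $1-e^{-cm}$. Minimizing $f(X^\natural+uW_+)$ over $u\ge0$ then shows that

$$f(X^\natural)-f^\star\ge\frac{\omega^2}{2(\omega^2+4)}.$$

On the other hand, $f(X^\natural)-f(X)\le\langle W,E\rangle\le\|W\|_FF$ for every $X$. Any $X$ as in the proposition therefore has $F\ge c\,\omega/(\omega^2+4)$. The claim follows because $\omega^2\asymp p^2/m$. □
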